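# The Price of Dropping MLE Consistency in Possibilistic Inference: A Sharp Bound over Fixed Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The possibilistic Bernstein–von Mises (BvM) theorem of Hieu, Houssineau, Chada and Delande assumes that the MLE is consistent. We determine how far a well-chosen prior can replace this assumption. We consider smooth identifiable models on $[0,1]^d$ with continuous nonsingular Fisher information, and arbitrary priors that do not depend on the sample size. For each $d\ge3$ we construct a model in which, for every prior, the MAP estimator has normalised asymptotic quadratic risk at least $2d-2$ at almost every parameter. The efficient value is $d$. The constant $2d-2$ is optimal when the truncated risk is averaged logarithmically over sample sizes. For $d\le2$, every such model has a prior that gives a weak form of the BvM theorem at almost every parameter.

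## 1. Overview & Contributions

**Possibilistic Inference:** Let $X_1,\dots,X_n$ be i.i.d. with density $p(\cdot|\theta^*)$, where $\theta^*\in\Theta=[0,1]^d$. In the framework of [1], the prior is a possibility function $f$ and the posterior is

$$f(\theta|X_{1:n})=\frac{f(\theta)\prod_{i}p(X_i|\theta)}{\sup_{\vartheta\in\Theta}f(\vartheta)\prod_{i}p(X_i|\vartheta)}.$$

The BvM theorem of [1] approximates this posterior by a Gaussian possibility function. It requires a prior that is continuous and positive near $\theta^*$, and a consistent MLE.

**Replacing Consistency by a Prior:** The probabilistic BvM theorem makes no assumption on the MLE, because integration ignores sufficiently narrow peaks of the likelihood. A possibilistic prior can also suppress such peaks, if it is allowed to be discontinuous. One may therefore hope to remove the assumption by choosing the prior well.

**Contributions:** For priors that do not depend on $n$, and for the regular models of Section 2, we prove:

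1. A risk formula. At almost every parameter, under the conditions of Theorem 1, the averaged risk of a $\sqrt n$-consistent MAP is $d$ plus the local dimension of the prior.
2. A lower bound. For $d\ge3$, there is one model in which every prior has risk at least $2d-2$, and fails the BvM theorem, almost everywhere.
3. A matching upper bound. For $d\ge2$ and $\varepsilon>0$, one prior makes the MAP $\sqrt n$-consistent in all regular models, with averaged risk at most $2d-2+\varepsilon$ almost everywhere.
4. A threshold. Every regular model has a prior giving a weak BvM limit almost everywhere if and only if $d\le2$.

If the score has $q\ge2$ bounded moments, the constant becomes $\max(d,2d-q)$ and the threshold becomes $d\le q$.

**Earlier Work:** The BvM theorem of Martin and Williams [4] for inferential models also assumes a consistent MLE. For $q>d$, consistency and efficiency of the MLE are essentially due to Ibragimov and Has'minskii [5], and we borrow their moment bound for the $q$-th root of the likelihood. Narrow peaks are a classical way of defeating the MLE [6, 7]. Our example must also defeat every prior chosen with knowledge of the model.

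Summable priors on countable sets give minimum description length estimators. For these, the bound of Barron and Cover [8] yields the rate $\sqrt{\log n/n}$ in parametric families. Poland and Hutter [9] study their cumulative squared error in countable Bernoulli classes containing the truth. Almost-everywhere bounds on cumulative risk go back to Rissanen [10], whose bound corresponds to the baseline $d$. We know of no earlier version of the risk formula or of the constant $2d-2$.

Our averaging argument follows the method used for the almost sure central limit theorem [11]. Our prior adapts a standard construction of singular doubling measures [12].

## 2. Regular Models & Priors

**Definition (Regular Model):** Let $q\ge2$. A family of densities $p(\cdot|\theta)$, indexed by an open neighbourhood of $\Theta$, is *$q$-regular* if:

1. For every $x$, the map $\theta\mapsto p(x|\theta)$ is positive and continuously differentiable.
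2. The Fisher information $\mathcal I(\theta)$ is finite, continuous and positive definite.
3. $\sup_{\theta\in\Theta}\mathbb E_\theta|\nabla_\theta\log p(X|\theta)|^q<\infty$.
4. Distinct parameters give distinct distributions.

*Regular* means $2$-regular. In that case condition 3 follows from condition 2.

$\longrightarrow$ In every regular model, the probabilistic BvM theorem holds at interior points for any continuous positive prior density [3, Theorem 10.1 and Lemma 10.6].

**Definition (Prior and MAP):** A *prior* is any function $f:\Theta\to[0,1]$ with supremum $1$, extended by zero outside $\Theta$. It may depend on the model, but not on $n$ or the data. We write $\bar P(A)=\sup_Af$. A *MAP estimator* is any measurable sequence $\hat\theta_n$ with $f(\hat\theta_n|X_{1:n})\ge1-\varepsilon_n$ for some deterministic $\varepsilon_n\to0$.

Such sequences exist, since the graph of $f$ is separable and the suprema involved are therefore countable suprema. Our results hold for every choice of MAP estimator.

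**Definition (Local Dimension and Doubling):** With $B(\theta,r)$ the open ball, the *local dimension* of $f$ is

$$\dim_f(\theta)=\limsup_{r\to0}\frac{\log\bar P(B(\theta,r))}{\log r}.$$

Let $E_\alpha$ be the set of $\theta\in\Theta$ such that $\bar P(B(\theta,2r))\le2^\alpha\bar P(B(\theta,r))$ for all $r>0$. The prior is *doubling* at $\theta$ if $\theta\in E_\alpha$ for some $\alpha\ge0$.

## 3. Important Notations

We write $|h|_A^2=h^\top Ah$, $\overline{\mathrm N}(h;z,A)=\exp(-\frac12|h-z|_A^2)$ and $\mathcal I=\mathcal I(\theta^*)$. "Almost every" refers to Lebesgue measure.

| Notation | Formula |
|---|---|
| Normalised score | $\Delta_n=n^{-1/2}\mathcal I^{-1}\sum_i\nabla_\theta\log p(X_i\mid\theta^*)$ |
| Local likelihood | $L_n(h)=\prod_i p(X_i\mid\theta^*+h/\sqrt n)/p(X_i\mid\theta^*)$ |
| Gaussian approximation | $G_n(h)=\exp(h^\top\mathcal I\Delta_n-\frac12h^\top\mathcal Ih)$ |
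| Local credibility | $\pi_n=\pi_n(\theta^*)=\bar P(B(\theta^*,n^{-1/2}))$ |
| Local prior | $w_n(h)=f(\theta^*+h/\sqrt n)/\pi_n$ |
| Normalised error | $\hat h_n=\sqrt n(\hat\theta_n-\theta^*)$ |
| Logarithmic average | $\mathrm{Av}_N\,a_n=(\log N)^{-1}\sum_{n\le N}a_n/n$ |

*Table 1. Local quantities at the true parameter.*

We use the following facts about regular models [2, Propositions 2.1.1 and 2.1.2]. The map $\theta\mapsto\sqrt{p(\cdot|\theta)}$ is continuously differentiable in $L^2$, the score is centred, and $\Delta_n$ converges in law to $Z\sim\mathrm N(0,\mathcal I^{-1})$. Moreover, for all $K,\varepsilon>0$,

$$\sup_{\theta^*\in\Theta}\ \sup_{|h|\le K}\mathbb P_{\theta^*}\big(|\log L_n(h)-\log G_n(h)|>\varepsilon\big)\to0.\tag{1}$$

## 4. Risk of the Possibilistic MAP

**Definition (Averaged Risk):** If the MAP is $\sqrt n$-consistent at $\theta^*$, meaning that $(\hat h_n)$ is tight, set

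$$R(\theta^*)=\lim_{K\to\infty}\limsup_{N\to\infty}\mathrm{Av}_N\,\mathbb E_{\theta^*}\big[K\wedge|\hat h_n|^2_{\mathcal I}\big].$$

Otherwise set $R(\theta^*)=\infty$.

$\longrightarrow$ An efficient estimator has $R=d$. In all cases $R\le\lim_K\limsup_n\mathbb E[K\wedge|\hat h_n|_{\mathcal I}^2]$. A lower bound on $R$ therefore also bounds the usual asymptotic mean squared error.

**Theorem 1 (Risk Formula):** For every prior $f$ there is a null set $\mathcal N_f$ with the following property. Take a regular model and $\theta^*\in\Theta\setminus\mathcal N_f$, and assume:

1. The MAP is $\sqrt n$-consistent at $\theta^*$.
2. The prior is doubling at $\theta^*$.
3. For every $K$, $\sup_{|h|\le K}w_n(h)|L_n(h)-G_n(h)|\to0$ in probability.

Then

$$R(\theta^*)=d+\dim_f(\theta^*).$$

Conditions 2 and 3 follow from condition 1 whenever, for every $K$,

$$\sup_{|h|\le K}|\log L_n(h)-\log G_n(h)|\to0\quad\text{in probability}.\tag{2}$$

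$\longrightarrow$ The priors of [1] have local dimension zero. A prior of positive local dimension keeps rounding the estimator towards its preferred points, and the rounding costs exactly that dimension.

## 5. A Lower Bound for All Priors

**Example (Peaked Location Model):** Let $d>q\ge2$. For $j\ge1$, put

$$\beta=d-q,\qquad\beta_j=\beta(1-1/j),\qquad s_j=\exp(-2^{j^2}).$$

An observation is a pair $(J,Y)\in\{1,2,\dots\}\times\mathbb R^d$ with density

$$p(j,y|\theta)=2^{-j}c_j\,e^{-|y-\theta|^2/2}\,\big(s_j^2+|y-\theta|^2\big)^{-\beta_j/2},\tag{3}$$

where $c_j$ is chosen so that $\mathbb P(J=j)=2^{-j}$. For every sample, the likelihood is bounded and real-analytic in $\theta$.

**Theorem 2 (Lower Bound):** Let $d>q\ge2$. The model (3) is $q$-regular, and for every prior $f$,

$$R(\theta^*)\ge2d-q\quad\text{for almost every }\theta^*\in\Theta.$$

If $\dim_f<d-q$ on a set of positive measure, then the MAP is inconsistent at every $\theta^*\in\Theta$. This applies in particular to every continuous prior.

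$\longrightarrow$ Finite Fisher information allows peaks of width $s$ and height nearly $s^{-(d-2)}$. The prior must discount most balls of radius $s$ by a comparable factor, and Theorem 1 turns this discount into risk.

## 6. Sharpness of the Lower Bound

**Definition (Digit Prior):** Fix an integer $b\ge3$ and a nondecreasing sequence $\rho_k\in(0,1]$. At position $k$ of a base-$b$ expansion, give weight $1$ to the digits $0$ and $b-1$, and weight $\rho_k$ to the others. A closed $b$-adic cube $Q\subset\Theta$ of level $k$ is specified by $k$ digits in each coordinate. Let $W(Q)$ be the product of the weights of these $dk$ digits, and set

$$f(\theta)=\inf_{k}\ \max\{W(Q):Q\ni\theta,\ Q\text{ of level }k\}.$$

This function is upper semicontinuous and $f(0)=1$.

**Theorem 3 (Upper Bound):** Let $d\ge1$, $q\ge2$ and $\varepsilon>0$. There is a digit prior, depending only on $(d,q,\varepsilon)$, such that in every $q$-regular model:

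1. The MAP is $\sqrt n$-consistent at every $\theta^*\in\Theta$.
2. $R(\theta^*)\le\max(d,2d-q)+\varepsilon$ for almost every $\theta^*$.

**Corollary:** With suprema taken over $q$-regular models,

$$\sup_{p}\inf_f\ \operatorname*{ess\,sup}_{\theta^*}R(\theta^*)=\inf_f\sup_{p}\ \operatorname*{ess\,sup}_{\theta^*}R(\theta^*)=\max(d,2d-q).$$

The upper bound is Theorem 3. The lower bound is Theorem 2 if $d>q$. If $d\le q$, it is Theorem 1 applied to the Gaussian location model, where (2) holds.

$\longrightarrow$ For $q=2\le d$, the optimal guaranteed efficiency is $d/(2d-2)$, which tends to $1/2$. This sharpness concerns $R$. We do not determine the best constant for the risk without averaging.

## 7. Asymptotic Behavior of the Posterior

**Definition (Weak BvM Limit):** The posterior has a *weak BvM limit* at $\theta^*$ if, for every bounded uniformly continuous $\varphi\ge0$,

$$\sup_h\varphi(h-\Delta_n)\,f\big(\theta^*+h/\sqrt n\,\big|\,X_{1:n}\big)\to\sup_u\varphi(u)\,\overline{\mathrm N}(u;0,\mathcal I)\quad\text{in probability}.$$

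This follows from uniform approximation of the posterior by $\overline{\mathrm N}(\theta;\theta^*+\Delta_n/\sqrt n,n\mathcal I)$, which is the Gaussian of [1] with expected in place of observed information. Unlike uniform approximation, it allows priors that vanish on a dense set.

**Theorem 4 (BvM Threshold):** Let $q\ge2$.

1. If $d\le q$, every $q$-regular model has a prior whose posterior has a weak BvM limit at almost every $\theta^*$.
2. If $d>q$, then in the model (3), for every prior, the weak BvM limit fails at almost every $\theta^*$.

$\longrightarrow$ For $d<q$ the constant prior works, in line with [5]. In the critical case $d=q$, our prior depends on the model.

## Appendix A. Proof of Theorem 1

Throughout the proofs, $C$ denotes constants that do not depend on $n$. For $\theta^*\in E_\alpha$, iterating the doubling inequality gives $\pi_n>0$ and

$$\sup_{|h|<1}w_n(h)=1,\qquad w_n(h)\le(2+2|h|)^\alpha.\tag{4}$$

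For positive definite $A$, define the Moreau envelopes

$$M(A,y)=\inf_\theta\big\{-\log f(\theta)+\tfrac12|\theta-y|_A^2\big\},$$

$$\mu_n(A,z)=\inf_h\big\{-\log w_n(h)+\tfrac12|h-z|_A^2\big\}=M\big(nA,\theta^*+z/\sqrt n\big)+\log\pi_n.$$

The bounds (4) imply the following property.

**(P)** On a compact set of pairs $(A,z)$, the infimum defining $\mu_n$ can be restricted to a fixed ball. Hence $\mu_n$ is bounded and Lipschitz there. The radius and the constants depend only on $\alpha$ and the compact set.

**Lemma 1 (Averaging over Scales):** For almost every $\theta^*\in E_\alpha$ and every $A$,

$$\mathrm{Av}_N\big[\mu_n(A,z)-\mu_n(A,0)\big]\to0,$$

uniformly for $z$ in compact sets.

*Proof.* By (P), it suffices to treat one pair $(A,z)$ from a countable dense set. Let $g_n$ be the restriction of $M(nA,\cdot)$ to $S_n=E_\alpha\cup(E_\alpha+z/\sqrt n)$. We claim that on $S_n$,

$$|g_n(x)-g_n(y)|\le C_0\big(\sqrt n|x-y|\big)^{1/2}.\tag{5}$$

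If $\sqrt n|x-y|\le1$, this follows from the Lipschitz bound in (P). Otherwise it follows from the boundedness in (P) and the doubling estimate

$$|\log\pi_n(\theta)-\log\pi_n(\theta')|\le\alpha\log\big(2+2\sqrt n|\theta-\theta'|\big),\qquad\theta,\theta'\in E_\alpha.$$

Extend $g_n$ to $\mathbb R^d$ by McShane's formula $y\mapsto\inf_{x\in S_n}\{g_n(x)+C_0(\sqrt n|x-y|)^{1/2}\}$, which preserves (5). The functions

$$D_n(\theta)=g_n(\theta+z/\sqrt n)-g_n(\theta)$$

are uniformly bounded. On $E_\alpha$ they equal $\mu_n(A,z)-\mu_n(A,0)$.

Let $m\le n$. Partition $\Theta$ into cubes $Q$ of side $\ell=1/\lceil(mn)^{1/4}\rceil$, with centres $x_Q$. By (5), the oscillation of $D_m$ on $Q$ is at most $C(\sqrt m\,\ell)^{1/2}\le C(m/n)^{1/8}$.

Put $Q^+=Q+z/\sqrt n$. Since $\sqrt n\,\ell\ge\frac12(n/m)^{1/4}$,

$$\frac1{|Q|}\Big|\int_QD_n\Big|\le\frac{|Q\triangle Q^+|}{|Q|}\sup_{Q\cup Q^+}|g_n-g_n(x_Q)|\le\frac{C(\sqrt n\,\ell)^{1/2}}{\sqrt n\,\ell}\le C(m/n)^{1/8}.$$

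These two bounds give $|\int_\Theta D_mD_n|\le C(m/n)^{1/8}$. Summing with weights $1/(mn)$ yields

$$\int_\Theta(\mathrm{Av}_ND_n)^2\le C/\log N.$$

This is summable along $N_k=\lceil e^{k^2}\rceil$, so $\mathrm{Av}_{N_k}D_n\to0$ almost everywhere. The full sequence converges because the $D_n$ are bounded and $\log N_{k+1}/\log N_k\to1$. ∎

Let $\mathcal N_f$ be the union of the exceptional sets over integer $\alpha$. Assume conditions 1–3 at some $\theta^*\notin\mathcal N_f$.

**Step 1: the MAP nearly attains the envelope.** Put

$$e_n=-\log w_n(\hat h_n)+\tfrac12|\hat h_n-\Delta_n|^2_{\mathcal I}-\mu_n(\mathcal I,\Delta_n)\ge0.$$

Work on the event $\{|\Delta_n|\le K_0,\ |\hat h_n|\le K\}$, with $K$ larger than the radius in (P). Condition 3 and the definition of the MAP give

$$w_n(\hat h_n)G_n(\hat h_n)\ge(1-\varepsilon_n)\sup_{|h|\le K}w_n(h)G_n(h)-o_{\mathbb P}(1).$$

The supremum equals $\exp(\frac12|\Delta_n|^2_{\mathcal I}-\mu_n(\mathcal I,\Delta_n))$, which is bounded away from zero. The left side divided by it is $e^{-e_n}$. By tightness, $e_n\to0$ in probability.

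**Step 2: perturbing the precision.** For $a>0$ with $a\ne1$, define

$$U_{n,a}(z)=\frac{|z|^2_{\mathcal I}}a+\frac2{a-1}\big[\mu_n(a\mathcal I,z/a)-\mu_n(\mathcal I,z)\big].$$

Use $\hat h_n$ as a competitor in $\mu_n(a\mathcal I,\Delta_n/a)$. The identity

$$a|h-z/a|_{\mathcal I}^2-|h-z|_{\mathcal I}^2=(a-1)\big(|h|_{\mathcal I}^2-|z|_{\mathcal I}^2/a\big)$$

then gives

$$(a-1)\big(|\hat h_n|_{\mathcal I}^2-U_{n,a}(\Delta_n)\big)\ge-2e_n.\tag{6}$$

**Step 3: averaging.** Let $H(t)=M(t\mathcal I,\theta^*)$, so that $\mu_n(a\mathcal I,0)-\mu_n(\mathcal I,0)=H(an)-H(n)$. By (P), the map $s\mapsto H(sn)$ is Lipschitz on compact subsets of $(0,\infty)$, uniformly in $n$. Therefore

$$\sum_{n\le N}\frac{H(an)-H(n)}n=\int_1^N\frac{H(at)-H(t)}t\,dt+O(1)=\int_N^{aN}\frac{H(t)}t\,dt+O(1)=H(N)\log a+O(1).$$

Also $H(N)=-\log\pi_N+O(1)$. Put $\delta_N=-2\log\pi_N/\log N$. This sequence is bounded by doubling. Its upper limit is $\dim_f(\theta^*)$, because $\bar P(B(\theta^*,r))$ is monotone in $r$. Lemma 1 now gives, uniformly for $z$ in compact sets,

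$$\mathrm{Av}_NU_{n,a}(z)=\frac{|z|_{\mathcal I}^2}a+\frac{\log a}{a-1}\,\delta_N+o(1).\tag{7}$$

**Step 4: expectations.** Let $u_n=\mathbb E[U_{n,a}(Z);|Z|\le K_0]$. On this ball the $U_{n,a}$ are uniformly bounded and uniformly Lipschitz. Replacing $Z$ by $\Delta_n$ therefore changes $u_n$ by $o(1)$. By (7),

$$\limsup_N\mathrm{Av}_Nu_n=\frac1a\,\mathbb E\big[|Z|_{\mathcal I}^2;|Z|\le K_0\big]+\frac{\log a}{a-1}\,\mathbb P(|Z|\le K_0)\dim_f(\theta^*).$$

Take $a>1$, and $K$ larger than the bound on $|U_{n,a}|$. Then (6) gives $\mathbb E[K\wedge|\hat h_n|_{\mathcal I}^2]\ge u_n-o(1)$. Averaging, and then letting $K_0\to\infty$ and $a\downarrow1$, gives $R\ge d+\dim_f(\theta^*)$.

Take $a<1$ and any $K$. Then (6) gives

$$\mathbb E[K\wedge|\hat h_n|_{\mathcal I}^2]\le u_n+K\,\mathbb P(|Z|>K_0)+o(1).$$

Averaging, and then letting $K_0\to\infty$, $a\uparrow1$ and $K\to\infty$ in this order, gives the reverse inequality.

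**Step 5: the last assertion.** Assume (2) and condition 1. Choose $K$ and $C$ so that, for large $n$, each of the events

$$\{|\hat h_n|<K\}\qquad\text{and}\qquad\Big\{\sup_{|h|\le4K}|\log L_n(h)|\le C\Big\}$$

has probability at least $3/4$. Evaluating the definition of the MAP at a sample in their intersection gives

$$0<\bar P\big(B(\theta^*,4K/\sqrt n)\big)\le2e^{2C}\,\bar P\big(B(\theta^*,K/\sqrt n)\big).$$

Every small $r$ lies in $[K/\sqrt n,2K/\sqrt n]$ for some large $n$, so the doubling inequality holds for small $r$. For the remaining $r$ it holds by positivity. Condition 3 then follows from (2) and (4). ∎

## Appendix B. Proof of Theorem 2

**Step 1: regularity.** We have

$$(1+|y|^2)^{-\beta/2}\le(s_j^2+|y|^2)^{-\beta_j/2}\le\max(1,|y|^{-\beta}).$$

Since $\beta<d$, the $c_j$ lie between two positive constants. With $\xi=Y-\theta^*$,

$$\mathbb E\big[|\xi|^{-q}\,\big|\,J=j\big]\le1+C\int_0^1r^{d-1-q-\beta_j}\,dr=1+Cj/\beta.$$

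Thus $\mathbb E|\xi|^{-q}<\infty$. All positive moments of $|\xi|$ are finite as well.

Put $\ell_j(y)=-\frac12|y|^2-\frac{\beta_j}2\log(s_j^2+|y|^2)$. Uniformly in $j$,

$$|D\ell_j(y)|\le|y|+C|y|^{-1},\qquad|D^2\ell_j(y)|\le1+C|y|^{-2},\qquad|D^3\ell_j(y)|\le C|y|^{-3}.$$

So the score has a finite $q$-th moment, which does not depend on $\theta$. By rotational symmetry, $\mathcal I$ is a constant positive multiple of the identity. The model is identifiable because $\mathbb E_\theta Y=\theta$.

**Step 2: the model satisfies (2).** Let $r_n=\sqrt n\min_{i\le n}|\xi_i|$. For every $t>0$,

$$\mathbb P(r_n\le t)\le n\,\mathbb P(|\xi|\le t/\sqrt n)\le t^2\,\mathbb E\big[|\xi|^{-2};|\xi|\le t/\sqrt n\big]\to0.$$

Expand $\log L_n(h)=\sum_i[\ell_{J_i}(\xi_i-h/\sqrt n)-\ell_{J_i}(\xi_i)]$ to second order. On $\{r_n\ge2K\}$, the remainder is bounded, uniformly in $|h|\le K$, by

$$CK^3n^{-3/2}\sum_i|\xi_i|^{-3}\le\frac{CK^3}{r_n}\cdot\frac1n\sum_i|\xi_i|^{-2}=o_{\mathbb P}(1).$$

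The average Hessian converges to $\mathbb E D^2\ell_J(\xi)$, which equals $-\mathcal I$ by integration by parts. This proves (2).

**Step 3: small local dimension causes inconsistency.** Suppose that $\dim_f<\beta$ on a set of positive measure. Then for some $\gamma<\beta$ and some $j_0$, the Borel set

$$F=\{y\in\Theta:\bar P(B(y,s_j))\ge s_j^\gamma\text{ for all }j\ge j_0\}$$

has positive measure. Fix any $\theta^*\in\Theta$. Choose $\eta\in(0,1)$ so that $F'=F\setminus B(\theta^*,2\eta)$ still has positive measure.

At sample size $n=2^j$, let $\mathcal A_j$ be the event that:

1. Exactly one observation has label $j$, and all the others have smaller labels.
2. The position $Y$ of that observation lies in $F'$.
3. $\sum_i|Y_i|\le4^j$.

The first requirement has probability $(1-2^{1-j})^{2^j-1}\to e^{-2}$. Given it, the density of $Y$ on $\Theta$ is bounded below uniformly in $j$. The third requirement has probability tending to $1$, by Markov's inequality. Hence $\liminf_j\mathbb P(\mathcal A_j)>0$.

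On $\mathcal A_j$, write the logarithm of the unnormalised posterior as $T(\theta)+\Psi(\theta)$, where

$$T(\theta)=\log f(\theta)-\tfrac{\beta_j}2\log\big(s_j^2+|Y-\theta|^2\big).$$

Up to a constant, $\Psi$ consists of the Gaussian terms and the peaks with labels below $j$. Its oscillation on $\Theta$ is at most

$$C\big(4^j+2^j\log(1/s_{j-1})\big)=o(2^{j^2}).$$

Since $Y\in F$, there is $\theta'\in B(Y,s_j)$ with $f(\theta')\ge s_j^\gamma/2$. At this point,

$$T(\theta')\ge(\beta_j-\gamma)2^{j^2}-C.$$

On $B(\theta^*,\eta)$ we have $T\le\beta\log(1/\eta)$. As $\beta_j\to\beta>\gamma$, the posterior credibility of $B(\theta^*,\eta)$ tends to zero uniformly on $\mathcal A_j$. For large $j$ the MAP lies outside this ball on $\mathcal A_j$, so it is inconsistent at $\theta^*$.

A continuous prior has local dimension zero on the nonempty relatively open set $\{f>0\}$, so it falls under this case.

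**Step 4: conclusion.** In the case of Step 3, $R\equiv\infty$. Otherwise $\dim_f\ge\beta$ almost everywhere. By Step 2 and Theorem 1, at almost every $\theta^*$ either $R(\theta^*)=\infty$ or $R(\theta^*)=d+\dim_f(\theta^*)\ge2d-q$. ∎

## Appendix C. Proofs of Theorems 3 and 4

**Properties of Digit Priors.** Let $v_Q$ be the lowest corner of a cube $Q$. Appending zeros to the digits of $Q$ shows that $f(v_Q)\ge W(Q)$.

Each $\theta$ lies in at most $2^d$ nested sequences of cubes $Q_0\supset Q_1\supset\cdots$. Along at least one of them, $W(Q_k)\downarrow f(\theta)$. We fix one and call it the *branch* of $\theta$.

Let $Q,Q'$ be touching cubes of the same level, both inside one cube of level $k_0$. In each coordinate, their digit strings are either equal or of the form

$$(\sigma,a,b-1,\dots,b-1)\quad\text{and}\quad(\sigma,a+1,0,\dots,0),$$

where the common prefix $\sigma$ has length at least $k_0$. Hence

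$$W(Q')\le\rho_{k_0+1}^{-d}\,W(Q).\tag{8}$$

Now let $b^{-k-1}<r\le b^{-k}$, and let $Q\ni\theta$ have level $k$. Applying (8) a bounded number of times gives $\bar P(B(\theta,2r))\le CW(Q)$. Fix $l$ with $\sqrt d\,b^{1-l}<1$. A subcube of $Q$ of level $k+l$ containing $\theta$ lies in $B(\theta,r)$, so

$$\bar P(B(\theta,r))\ge\rho_1^{dl}\,W(Q).\tag{9}$$

For $r>1$, the case $k=0$ of (9) gives a positive lower bound. Thus $E_\alpha=\Theta$ for some $\alpha$ depending only on $d$, $b$ and a lower bound on $\rho_1$.

**Two Likelihood Bounds.** Fix a $q$-regular model and $\theta^*\in\Theta$. With $h=\sqrt n(\theta-\theta^*)$, write $\Lambda(\theta)=L_n(h)^{1/q}$ and $\Gamma(\theta)=G_n(h)^{1/q}$. For some $c>0$ and all $\theta,\theta'\in\Theta$,

$$\mathbb E|\Lambda(\theta)-\Lambda(\theta')|^q\le C\big(\sqrt n|\theta-\theta'|\big)^q,\qquad\mathbb E\Lambda(\theta)^{q/2}\le e^{-cn|\theta-\theta^*|^2}.\tag{10}$$

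For the first bound, $\nabla\Lambda(\theta)=q^{-1}\Lambda(\theta)S(\theta)$, where $S(\theta)$ is the sum of the $n$ scores. A change of measure and the Marcinkiewicz–Zygmund inequality give

$$\mathbb E_{\theta^*}|\nabla\Lambda(\theta)|^q=q^{-q}\,\mathbb E_\theta|S(\theta)|^q\le Cn^{q/2}.$$

Integrate along the segment from $\theta$ to $\theta'$ and apply Jensen's inequality.

In the second bound, the expectation equals $(1-\frac12\|\sqrt{p(\cdot|\theta)}-\sqrt{p(\cdot|\theta^*)}\|_2^2)^n$. The norm is at least a constant times $|\theta-\theta^*|$. Near $\theta^*$ this follows from differentiability in $L^2$ and nonsingularity of $\mathcal I$. Elsewhere it follows from continuity, compactness and identifiability.

**A Slowly Growing Depth.** Define

$$\eta_n(m)=\sup_{\theta^*\in\Theta}\ \sup_{|h|\le m+b\sqrt d}\mathbb P_{\theta^*}\big(|L_n(h)^{1/q}-G_n(h)^{1/q}|>e^{-m}\big),$$

where $h$ is restricted by $\theta^*+h/\sqrt n\in\Theta$. We have $G_n\le\exp(\frac12|\Delta_n|_{\mathcal I}^2)$ and $\mathbb E|\Delta_n|_{\mathcal I}^2=d$. So (1) gives $\eta_n(m)\to0$ for each $m$. Choose positive integers $m_n\to\infty$ with

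$$(m_nb^{m_n})^d\,\eta_n(m_n)\to0.\tag{11}$$

This choice depends on neither $\theta^*$ nor $(\rho_k)$. Define $k_n$ by $b^{k_n}\le\sqrt n<b^{k_n+1}$, and put

$$\kappa_k=b^{-1}\big(2+(b-2)\rho_k\big)^{d/q},\qquad\nu=\alpha+d+3.$$

**Lemma 2 (Weighted Gaussian Approximation):** Suppose that

$$\kappa_{k_n+1}\cdots\kappa_{k_n+j}\le Cj^{-\nu}\quad\text{for all }n\text{ and all }j\ge m_n.\tag{12}$$

Then, at every $\theta^*\in\Theta$, $\sup_hw_n(h)|L_n(h)-G_n(h)|\to0$ in probability.

*Proof.* For any cube $Q$, put $\omega(Q)=(W(Q)/\pi_n)^{1/q}$. For a cube $Q$ of level $k_n$, put

$$u_Q=\sqrt n\operatorname{dist}(\theta^*,Q),\qquad j_Q=\max(m_n,\lceil u_Q\rceil).$$

At most $C(1+t)^d$ of these cubes have $u_Q\le t$. By (4) and $W(Q)\le f(v_Q)$,

$$\omega(Q)^q\le C(1+u_Q)^\alpha.$$

Let $V_Q$ be the set of lowest corners of the $b^{dj_Q}$ subcubes of $Q$ of level $k_n+j_Q$. If the branch of $\theta$ passes through $Q$, let $v(\theta)\in V_Q$ be the corner on that branch.

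*Fine scales.* Telescope along the branch and use the continuity of $\Lambda$. This gives

$$w_n(h)^{1/q}|\Lambda(\theta)-\Lambda(v(\theta))|\le\Omega_Q:=\sum_{j>j_Q}\max_{Q'}\ \omega(Q')\,|\Lambda(v_{Q'})-\Lambda(v_{Q''})|.$$

Here $Q'$ ranges over the subcubes of $Q$ of level $k_n+j$, and $Q''$ is the parent of $Q'$. The definition of the weights gives

$$\sum_{Q'}\omega(Q')^q=\omega(Q)^q\,b^{jq}\,(\kappa_{k_n+1}\cdots\kappa_{k_n+j})^q.$$

Also $\sqrt n|v_{Q'}-v_{Q''}|\le Cb^{-j}$. Bound each maximum by an $\ell^q$ norm, and apply Jensen's inequality, (10) and (12):

$$\mathbb E\,\Omega_Q\le C\omega(Q)\sum_{j>j_Q}\kappa_{k_n+1}\cdots\kappa_{k_n+j}\le Cj_Q^{\alpha+1-\nu}.$$

Therefore $\sum_Q\mathbb E\,\Omega_Q\le C\sum_{j\ge m_n}j^{d+\alpha+1-\nu}=C\sum_{j\ge m_n}j^{-2}\to0$.

*Distant cubes.* By the second bound in (10),

$$\mathbb E\sum_{u_Q>m_n}\sum_{v\in V_Q}\big(\omega(Q)\Lambda(v)\big)^{q/2}\le C\sum_{u_Q>m_n}(1+u_Q)^\alpha b^{d(u_Q+1)}e^{-cu_Q^2}\to0.$$

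With the fine-scale bound, this shows that $w_nL_n\to0$ in probability, uniformly over points whose branches pass through these cubes. The same holds for $w_nG_n$, by (4) and the tightness of $\Delta_n$.

*Nearby cubes.* The cubes with $u_Q\le m_n$ contribute at most $C(m_nb^{m_n})^d$ points $v$. By (11), with probability tending to one, all of these points satisfy $|\Lambda(v)-\Gamma(v)|\le e^{-m_n}$.

The function $G_n^{1/q}$ has Lipschitz constant $O_{\mathbb P}(1)$. Hence $|\Gamma(v(\theta))-\Gamma(\theta)|=O_{\mathbb P}(b^{-m_n})$ uniformly on these cubes. Both errors still vanish after multiplication by $\omega(Q)\le Cm_n^\alpha$.

Together, the three estimates give $\sup_h|(w_nL_n)^{1/q}-(w_nG_n)^{1/q}|\to0$ in probability. Since $\sup_hw_nG_n=O_{\mathbb P}(1)$, the lemma follows. ∎

By (4), $\sup_hw_nG_n$ is also bounded away from zero in probability. Under (12), Lemma 2 therefore gives

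$$\sup_h\left|f\big(\theta^*+h/\sqrt n\,\big|\,X_{1:n}\big)-\frac{w_n(h)\overline{\mathrm N}(h;\Delta_n,\mathcal I)}{\sup_uw_n(u)\overline{\mathrm N}(u;\Delta_n,\mathcal I)}\right|\to0\quad\text{in probability}.\tag{13}$$

The growth of $w_n$ is at most polynomial, uniformly in $n$, so (13) implies that $(\hat h_n)$ is tight. Thus (12) implies all three conditions of Theorem 1 at every $\theta^*\in\Theta$.

**Proof of Theorem 3.** We take $\rho_k=\rho$ constant. Then $\kappa_k=\kappa$ is constant, and (12) holds in every $q$-regular model as soon as $\kappa<1$.

If $d<q$, take $b=3$ and $\rho=1$. Then $\kappa=3^{d/q-1}<1$, $f\equiv1$ and $\dim_f\equiv0$.

If $d\ge q$, take $b$ with $b^{q/d}\ge4$, and $\rho=\frac12b^{q/d-1}$. Then

$$2+(b-2)\rho<2+\tfrac12b^{q/d}\le b^{q/d},$$

so $\kappa<1$. Every cube of level $k$ has $W(Q)\ge\rho^{dk}$. By (9), at every point of $\Theta$,

$$\dim_f\le\frac{d\log(1/\rho)}{\log b}=d-q+\frac{d\log2}{\log b}.$$

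Take $b$ large enough that the last term is at most $\varepsilon$. In both cases, Theorem 1 completes the proof. ∎

**Proof of Theorem 4, part 1.** Take $b=3$. We first find $\rho_k\to1$ satisfying (12). For $d<q$, take $\rho_k=1$.

For $d=q$, fix $\alpha$, and hence $\nu$, valid for all sequences with $\rho_1\ge1/2$. Let $\bar m_k=\min\{m_n:k_n\ge k\}$, which is nondecreasing and tends to infinity. Set

$$\tau_0=2,\qquad\tau_{k+1}=\min\Big(\tau_k+\frac1{6\nu},\ 2\sqrt{\bar m_{k+1}}\Big),\qquad\rho_k=1-\frac1{\tau_k}.$$

Then $\tau_k\uparrow\infty$, $\tau_{k_n}\le2\sqrt{m_n}$ and $\kappa_k=1-1/(3\tau_k)$. For $j\ge m_n$,

$$\kappa_{k_n+1}\cdots\kappa_{k_n+j}\le\exp\Big(-\sum_{i=1}^j\frac{2\nu}{6\nu\tau_{k_n}+i}\Big)\le\Big(\frac{6\nu\tau_{k_n}+1}j\Big)^{2\nu}\le(13\nu)^{2\nu}j^{-\nu}.$$

So (12), and hence (13), holds in both cases.

Suppose that no coordinate of $\theta^*$ is a triadic rational. Fix $K\ge1$ and $m$ with $\sqrt d\,3^{1-m}<1$. Consider the cubes of level $k_n+m$ that meet $B(\theta^*,K/\sqrt n)$. Their number is bounded, and they are connected through touching pairs. For every $k_0$, they eventually all lie in one cube of level $k_0$. By (8) and $\rho_k\to1$, their weights agree up to a factor $1+o(1)$.

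On the ball, $f$ is at most the largest of these weights. At the lowest corner of each cube, $f$ is at least the weight of that cube, and one such corner lies in $B(\theta^*,n^{-1/2})$. Consequently:

- $w_n\le1+o(1)$ on $B(0,K)$.
- Every point of $B(0,K)$ is within $\sqrt d\,3^{1-m}$ of a point where $w_n\ge1-o(1)$.

Since $K$ and $m$ can be taken arbitrarily large, and (4) controls the tails,

$$\sup_h\varphi(h-z)\,w_n(h)\,\overline{\mathrm N}(h;z,\mathcal I)\to\sup_u\varphi(u)\,\overline{\mathrm N}(u;0,\mathcal I)$$

for every bounded uniformly continuous $\varphi\ge0$, uniformly for $z$ in compact sets. Apply this to $\varphi$ and to the constant $1$, with $z=\Delta_n$. Together with (13), it gives the weak BvM limit. ∎

**Proof of Theorem 4, part 2.** Suppose that the weak BvM limit holds at $\theta^*$, and let $\varepsilon>0$. Choose a continuous $\varphi$ with values in $[0,1]$ that vanishes on $B(0,\varepsilon/2)$ and equals $1$ outside $B(0,\varepsilon)$. The corresponding limit is strictly less than $1$, so $|\hat h_n-\Delta_n|<\varepsilon$ with probability tending to one.

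Hence $\hat h_n=\Delta_n+o_{\mathbb P}(1)$ and $R(\theta^*)=d$. Since $d<2d-q$, Theorem 2 shows that such $\theta^*$ form a null set. ∎
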